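# Prescribed Duals and Multipliers in Convex Generalized Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional geometric programs with closed convex data and variable right-hand sides, we determine, up to slack variables, which primal and dual problems can be paired. If each has a one-way direction of recession, weak duality is the only restriction. Otherwise a further family of inequalities must hold, and inequalities of bounded size do not suffice even for polyhedral problems with one parameter. We deduce exactly which sets of P vector multipliers, limiting multipliers and Kuhn-Tucker vectors occur together when there is no duality gap.

**Key words:** Generalized geometric programming, duality gap, directions of recession, Kuhn-Tucker vectors, P vectors, saddle points.

TABLE OF CONTENTS

1. Introduction
2. Duality: 2.1. Dual pairs; 2.2. A characterization; 2.3. A lower bound
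3. Saddle points: 3.1. Values and multipliers; 3.2. Kuhn-Tucker vectors; 3.3. Existence of saddle points

## 1. Introduction

The dual of a generalized geometric program is assembled from conjugate transforms. It therefore depends on values of the data at points that the primal problem never examines, and it is not obvious how much either problem says about the other.

Peterson [1] establishes two connections that need no constraint qualification. One is weak duality (his Theorem 5). The other (his Theorem 7 and its corollaries) applies when there is no duality gap: the multiplier part of a P vector is a Kuhn-Tucker vector, and so is any limit of multipliers along a dual minimizing sequence. We determine how far each connection can be improved when the data are closed and convex.

Section 2 concerns the first. Suppose that two parametric convex problems satisfy weak duality and that each has a direction of recession that cannot be reversed. We construct a geometric program that has them, up to slack variables, as its primal and its dual. In the remaining case we find the additional inequalities that are necessary and sufficient (Theorem 2). We then show that no bound can be placed on the number of points they involve (Theorem 3).

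Section 3 concerns the second connection, which gives three nested sets of multipliers. Apart from convexity, evident topological and sign conditions, and one compactness condition, the three sets are arbitrary (Theorem 5). For compact sets of positive Kuhn-Tucker vectors we find the exact number of variables needed (Theorem 6). A single smooth dual constraint is enough to produce every case (Theorem 7). Finally, the right-hand sides without a duality gap can form any closed set, and those with a geometric saddle point any $F_\sigma$ subset of it (Theorem 8).

Earlier work is mainly about optimal values. It is classical that a gap requires one-way directions of recession, and that such directions can produce one [2, sections 30 and 31]. Wanka and Boţ [3] separate the values of several conjugate duals by examples, and [4] relates those duals to geometric duality. Exact conditions for a zero gap appear in [5], and [6] characterizes the objectives and feasible sets that never permit a gap. The dependence of the gap on the formulation is illustrated in [7], and its dependence on the right-hand side of a conic program is studied in [8]. We know of no earlier result that prescribes both problems, or all three multiplier sets, at once.

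Besides the theorems of Carathéodory, Helly and Tychonoff, the prerequisites are the following facts from [2]. All sets in them are nonempty and convex.

- **(R1)** The recession cone of a closed set consists of the limits of $\alpha_nw_n$, with $w_n$ in the set and $0\le\alpha_n\to0$. It contains the direction of every half-line in the set (Theorems 8.2 and 8.3).
- **(R2)** Suppose that the recession directions of a closed set that lie in the kernel of a linear map form a subspace. Then the image of the set is closed, and its recession cone is the image of the recession cone (Theorem 9.1).
- **(R3)** Disjoint closed sets with no common nonzero recession direction are strongly separated (Corollary 11.4.1).
- **(R4)** The recession function of a closed proper convex function $f$ is the support function of $\operatorname{dom}f^*$ (Theorem 13.3).
- **(R5)** If an affine set $M$ meets the relative interior of $Q$, then $\operatorname{cl}(M\cap Q)=M\cap\operatorname{cl}Q$ (Corollary 6.5.1).
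- **(R6)** A proper convex function has a nonempty bounded subdifferential exactly at the interior points of its domain (Theorem 23.4).

## 2. Duality

Let $I$ and $J$ be disjoint finite sets of positive integers, and let $m=o(I)$ be the cardinality of $I$. For $k\in\{0\}\cup I\cup J$, let $g_k$ be a closed proper convex function on a Euclidean space $E_{n_k}$, with conjugate $h_k$. Functions equal $+\infty$ outside their domains. Let $X$ be a nonempty closed convex cone of vectors $x=(x^k)$, and let $Y=\{y\mid\langle x,y\rangle\ge0\text{ for }x\in X\}$.

For a closed proper convex function $g$, put
$$g^+(x,\kappa)=\sup_{y\in\operatorname{dom}g^*}[\langle x,y\rangle-\kappa g^*(y)]\qquad(\kappa\ge0),$$
and $g^+=+\infty$ for $\kappa<0$. This is a closed convex function, equal to $\kappa g(x/\kappa)$ for $\kappa>0$. It agrees with the definition in [1] by Sublemma 4aj there.

PROBLEM A($\mu$). *Find the infimum $\varphi(\mu)$ of*
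$$G(x,\kappa)=g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j)$$
*subject to $x\in X$ and $g_i(x^i)\le\mu_i$, $i\in I$.*

PROBLEM B($\mu$). *Find the infimum $\psi(\mu)$ of $H(y,\lambda)+\langle\lambda,\mu\rangle$, where*
$$H(y,\lambda)=h_0(y^0)+\sum_Ih_i^+(y^i,\lambda_i),$$
*subject to $y\in Y$ and $h_j(y^j)\le0$, $j\in J$.*

These are the dual problems of [1], with $g_i-\mu_i$ in place of $g_i$. Feasible solutions must have finite objective values, and we omit $\mu$ when it is zero. Call A *admissible* if its data are as above, B is consistent, and A($\mu$) is consistent for some $\mu$.

### 2.1. Dual pairs

An admissible problem has two *profiles*. With $z=(x,\kappa)$, let $F(u,z)=G(z)$ when $z$ is feasible for A($u$). Let $f(\lambda,y)=H(y,\lambda)$ when $(y,\lambda)$ is feasible for B. Both are $+\infty$ elsewhere. Together they record the objective functions and feasible sets of all problems A($\mu$) and B($\mu$).

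DEFINITION. Closed proper convex functions $F$ on $E_m\times E_p$ and $f$ on $E_m\times E_q$ form a *dual pair* if some closed proper convex $g$ on $E_m\times E_p\times E_q$ satisfies
$$F(u,z)=g(u,z,0),\qquad f(\lambda,y)=g^*(-\lambda,0,y).\tag{1}$$

The function $(\lambda,y,\zeta)\mapsto g^*(-\lambda,\zeta,y)$ shows that this notion is symmetric in $F$ and $f$. The conjugate inequality gives *weak duality*:
$$F(u,z)+f(\lambda,y)+\langle\lambda,u\rangle\ge0.\tag{2}$$

The next theorem is the usual perturbational description of geometric duality, in the form that we need.

**Theorem 1.** *The profiles of an admissible problem form a dual pair in which $F$ is nonincreasing in each component of $u$. Conversely, for each such dual pair there is an admissible problem, with $J=\emptyset$, linear $g_i$ for $i\in I$, and a subspace $X$ of dimension $m+p$, for which A($\mu$) and B($\mu$) reduce to*
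$$\text{minimize }F(u,z)\text{ subject to }u\le\mu,\qquad\text{minimize }f(\lambda,y)+\langle\lambda,\mu\rangle.\tag{3}$$

**Proof.** Let $g(u,z,v)=G(x+v,\kappa)$ when $x\in X$ and $g_i(x^i+v^i)\le u_i$ for $i\in I$, and $+\infty$ otherwise. This function is closed, proper and convex, and $g(u,z,0)=F(u,z)$.

With $x+v$ as a new variable, the supremum defining $g^*(-\lambda,0,y)$ separates. The variable $x$ contributes the indicator of $Y$. Block $0$ contributes $h_0(y^0)$, block $i$ contributes $h_i^+(y^i,\lambda_i)$, and block $j$ contributes the indicator of $\{h_j\le0\}$. Their sum is $f(\lambda,y)$.

Conversely, given (1), take $g_0=g$, $x^0=(u,z,v)$ and $g_i(x^i)=x^i\in E_1$. Define $X$ by $v=0$ and $x^i=u_i$. The function $h_i^+$ is the indicator of $\{y^i=\lambda_i\ge0\}$, so the dual cone condition says that $y^0$ has the form $(-\lambda,0,y)$. The restriction $\lambda\ge0$ already holds on $\operatorname{dom}f$, by (2) and the monotonicity of $F$. q.e.d.

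In (3) the vector $u$ is only a slack, since $u=\mu$ is always a best choice.

### 2.2. A characterization

Write $\hat f(u,v)=f^*(-u,v)$ and $\hat F(\lambda,\zeta)=F^*(-\lambda,\zeta)$.

DEFINITION. A vector $e$ is a *receding direction* of $F$ if $F(u,z+e)\le F(u,z)$ for all $(u,z)$. It is *one-way* if $-e$ is not also receding. The same terms apply to $f$ and the variable $y$.

DEFINITION. A *balanced array* consists of finitely many rows $(u_a,v_a)\in\operatorname{dom}\hat f$, finitely many columns $(\lambda_b,\zeta_b)\in\operatorname{dom}\hat F$, and weights $\pi_{ab}\ge0$ such that
$$\sum_a\pi_{ab}v_a=0\ \text{ for each }b,\qquad\sum_b\pi_{ab}\zeta_b=0\ \text{ for each }a.$$

These two notions account for every relation between the members of a dual pair.

**Theorem 2.** *Closed proper convex functions $F$ and $f$ form a dual pair if and only if they satisfy (2) and at least one of the following conditions:*

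(i) *each of $F$ and $f$ has a one-way direction;*

(ii) *every balanced array satisfies*
$$\sum_{a,b}\pi_{ab}\big[\hat f(u_a,v_a)+\hat F(\lambda_b,\zeta_b)+\langle\lambda_b,u_a\rangle\big]\ge0.\tag{4}$$

**Proof.** We work with points $(u,z,v,s)$, and "projection" means deletion of $z$. Put
$$\mathcal F=\{(u,z,0,s)\mid F(u,z)\le s\},\qquad\mathcal H=\{(u,v,s)\mid\hat f(u,v)\le s\}.$$
Inequality (2) says that $\mathcal F$ projects into $\mathcal H$. Call a closed convex set $\mathcal G$ a *completion* if its section by $v=0$ is $\mathcal F$ and its projection is a dense subset of $\mathcal H$.

The pair is dual exactly when a completion exists. Indeed, the second equation in (1) says that $\hat f$ is the closure of $\inf_zg$, so $\operatorname{epi}g$ is a completion. Conversely, a completion recedes in the direction of increasing $s$, by (R1), and lies above $\hat f$. It is therefore the epigraph of a closed proper convex function satisfying (1).

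A *lifting* of a subset of $\mathcal H$ assigns a coordinate $z(w)$ to each of its points $w$, so that every convex combination of the lifted points with $v=0$ lies in $\mathcal F$. Three lemmas are needed.

**Lemma 2a.** *If the points $(u_a,v_a,\hat f(u_a,v_a))$ given by the rows of a balanced array have a lifting, then (4) holds.*

*Proof.* Let $z_a$ be the assigned coordinates. For a column $b$ of positive total weight, average the lifted points with weights proportional to $\pi_{ab}$. The average lies in $\mathcal F$, where $s+\hat F(\lambda_b,\zeta_b)+\langle\lambda_b,u\rangle\ge\langle\zeta_b,z\rangle$. So column $b$ contributes at least $\sum_a\pi_{ab}\langle\zeta_b,z_a\rangle$ to (4). These lower bounds sum to zero.

**Lemma 2b.** *If (2) and (i) hold, a completion exists.*

*Proof.* Let $e$ and $c$ be one-way directions of $F$ and $f$. By (R4), $\langle c,v\rangle\le0$ on $\mathcal H$, with strict inequality somewhere and hence on a dense subset. Define the convex set
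$$\mathcal E=\Big\{(u,te,v,s)\ \Big|\ w=(u,v,s)\in\mathcal H,\ \ \langle c,v\rangle<0,\ \ t\ge|w|^2+\frac1{|\langle c,v\rangle|}\Big\}.$$
Let $\mathcal G$ be the closed convex hull of $\mathcal E\cup\mathcal F$. Its projection is a dense subset of $\mathcal H$.

Suppose that $\omega\in\mathcal G$ has $v=0$. Write $\omega=\lim[(1-\alpha_n)\omega_n+\alpha_n\omega_n']$, with $\omega_n\in\mathcal F$, $\omega_n'\in\mathcal E$ and $0\le\alpha_n\le1$. Let $w_n,v_n,t_n$ belong to $\omega_n'$, and put $\tau_n=\alpha_nt_n$. Then
$$\alpha_nv_n\to0,\qquad|\alpha_nw_n|^2\le\alpha_n\tau_n,\qquad\alpha_n^2\le\tau_n|\langle c,\alpha_nv_n\rangle|.$$

If $\tau_n\to\infty$ along a subsequence, then $(1-\alpha_n)\omega_n/\tau_n\to(0,-e,0,0)$ along it. By (R1), $-e$ would be receding. So we may assume that $\tau_n\to\tau<\infty$.

The displayed relations now give $\alpha_n\to0$ and $\alpha_nw_n\to0$. Hence $\omega_n\to\omega-(0,\tau e,0,0)$, and this limit lies in $\mathcal F$. Since $e$ is receding, $\omega\in\mathcal F$.

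**Lemma 2c.** *If (2) and (ii) hold and $F$ has no one-way direction, a completion exists.*

*Proof.* The receding directions form a subspace along which $F$ is constant. Restricting $z$ to its orthogonal complement preserves the hypotheses, and the subspace can be added to the completion afterwards. So assume that $0$ is the only receding direction. Then each set $\{z\mid F(u,z)\le s\}$ is compact.

*Step 1: finite subsets of $\mathcal H$ have liftings.* Let the points be $(u_a,v_a,s_a)$. The probability vectors $\beta$ with $\sum\beta_av_a=0$ form a polytope, which we may assume nonempty. Let $\beta^b$ be its vertices, and put $(\bar u_b,\bar s_b)=\sum_a\beta_a^b(u_a,s_a)$. We need vectors $z_a$ such that
$$\Big(\bar u_b,\ \sum_a\beta_a^bz_a,\ \bar s_b\Big)\in\operatorname{epi}F\quad\text{for every }b.$$

If none exist, an affine set misses a product of copies of $\operatorname{epi}F$. The two sets have no common nonzero recession direction, so (R3) applies. The separating functional is constant on the affine set. We obtain $(\lambda_b,\zeta_b,\alpha_b)$ with $\sum_b\beta_a^b\zeta_b=0$ for each $a$, and
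$$\sum_b\Big\{\sup_{\operatorname{epi}F}[\langle\zeta_b,z\rangle-\langle\lambda_b,u\rangle-\alpha_bs]+\langle\lambda_b,\bar u_b\rangle+\alpha_b\bar s_b\Big\}<0.$$

Necessarily $\alpha_b\ge0$. Choose $(\lambda^\circ,y^\circ)\in\operatorname{dom}f$. By (2), $-\langle\lambda^\circ,u\rangle-s$ is bounded above on $\operatorname{epi}F$. Adding a small positive multiple of $(\lambda^\circ,0,1)$ to each triple therefore preserves the strict inequality and makes every $\alpha_b$ positive.

The rows $(u_a,v_a)$, columns $(\lambda_b,\zeta_b)/\alpha_b$ and weights $\alpha_b\beta_a^b$ now form a balanced array. Since $\hat f(u_a,v_a)\le s_a$, it violates (4).

*Step 2: a face of $\mathcal H$ has a lifting.* The set $\Delta$ of $v$-coordinates of $\mathcal H$ is convex and contains $0$. Let $N$ be the largest subspace in the cone generated by $\Delta$. Then $0$ is interior to $\Delta\cap N$ relative to $N$, and
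$$\mathcal H'=\{w\in\mathcal H\mid v\in N\}$$
is a closed face of $\mathcal H$. With $k=\dim N$, choose $w_0,\dots,w_k\in\mathcal H'$ whose $v$-coordinates are the vertices of a $k$-simplex with $0$ in its relative interior.

Lift any finite subset of $\mathcal H'$ containing these points. Subtracting a linear function of $v$ from a lifting gives another lifting, so we can arrange $z(w_1)=\dots=z(w_k)=0$.

A fixed convex combination of $w_0,\dots,w_k$ with positive weights has $v=0$, and this bounds $z(w_0)$. For any other $w\in\mathcal H'$, a fixed convex combination of $w,w_0,\dots,w_k$ has $v=0$ and positive weight on $w$, and this bounds $z(w)$. The bounds do not depend on the finite subset. The conditions defining a lifting are closed, so Tychonoff's theorem gives a lifting of all of $\mathcal H'$.

Let $\mathcal G'$ be the convex hull of $\mathcal F$ and the lifted points. Its projection is $\mathcal H'$, and its section by $v=0$ is $\mathcal F$. Its $v$-coordinates fill $\Delta\cap N$, so $\{v=0\}$ meets its relative interior. By (R5), the section of $\operatorname{cl}\mathcal G'$ is also $\mathcal F$.

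*Step 3: the rest of $\mathcal H$.* Give each $w\in\mathcal H$ the $z$-coordinate of its nearest point in $\mathcal H'$. Let $\mathcal G$ be the closed convex hull of these lifted points and $\mathcal G'$. Its projection is $\mathcal H$. A generating point with projection $w$ lies within $\operatorname{dist}(w,\mathcal H')$ of $\mathcal G'$.

Take $\omega\in\mathcal G$ with $v=0$, and let $w\in\mathcal H'$ be its projection. By Carathéodory's theorem, $\omega$ is a limit of convex combinations of a fixed number of generating points. Write their projections as $\sum_l\alpha_l^nw_l^n\to w$. It is enough to prove that, along a subsequence,
$$\alpha_l^n\operatorname{dist}(w_l^n,\mathcal H')\to0\quad\text{for each }l.$$
Convexity of the distance to $\mathcal G'$ then gives $\omega\in\operatorname{cl}\mathcal G'$, and so $\omega\in\mathcal F$.

Both $\mathcal H$ and $\mathcal H'$ are invariant under the lineality space of $\mathcal H$. For this last claim we may factor that space out and assume that $\mathcal H$ contains no line. The vectors $\alpha_l^nw_l^n$ are then bounded. Otherwise, division by the largest of their norms and (R1) would produce recession directions, not all zero, with sum zero.

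Pass to a subsequence on which $\alpha_l^n\to\alpha_l$ and $\alpha_l^nw_l^n\to c_l$. Then $w=\sum c_l$, where $c_l/\alpha_l\in\mathcal H$ if $\alpha_l>0$, and $c_l$ is a recession direction if $\alpha_l=0$.

If $\alpha_l=0$, then $w+tc_l\in\mathcal H$ for $t\ge-1$, and these points lie in the face $\mathcal H'$. The quantity to be estimated is thus at most $|\alpha_l^nw_l^n-\alpha_l^nw-c_l|$, which tends to zero.

For the other indices, let $c$ be the sum of the $c_l$ with $\alpha_l=0$. Since $w\pm c\in\mathcal H$, the point $w-c$ lies in $\mathcal H'$. It is a convex combination of the points $c_l/\alpha_l=\lim w_l^n$ with positive weights, so they too lie in $\mathcal H'$. This proves the claim and Lemma 2c.

The conditions of the theorem are symmetric in $F$ and $f$, so Lemmas 2b and 2c prove that they are sufficient. For necessity, let $\mathcal G$ be a completion and suppose that (i) fails. By symmetry we may assume that $F$ has no one-way direction. By (R1) and (R2),
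$$\mathcal G\text{ projects onto }\mathcal H.\tag{5}$$
Any choice of preimages is then a lifting, and Lemma 2a gives (ii). q.e.d.

The passage from matrix inequalities to a global map, by separation and compactness, is in the spirit of Ball's extension criterion [9]. Condition (ii) also plays a part like that of cyclic monotonicity in [2, section 24].

In the unconstrained case $m=0$, Jensen's inequality reduces (ii) to $\inf F+\inf f\le0$. Given (2), that is just the absence of a duality gap.

### 2.3. A lower bound

As soon as $m=1$, neither the absence of gaps nor any bounded part of (ii) is enough.

**Theorem 3.** *For each positive integer $\nu$ there are proper polyhedral convex functions $F$ and $f$ on $E_1\times E_1$, with $F$ nonincreasing in $u$, such that:*

(a) *$\inf_zF(\mu,z)=-\inf_{\lambda,y}[f(\lambda,y)+\lambda\mu]$ for every $\mu$, so that (2) holds and no duality gap occurs;*

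(b) *every balanced array with at most $\nu$ rows satisfies (4);*

(c) *$F$ and $f$ do not form a dual pair.*

**Proof.** We use the cone over an antiprism. Let $n>2\nu$ and $\theta=\pi/n$, and take indices modulo $2n$. In the space of points $(\xi;v)\in E_3\times E_1$, let $Q$ be the cone generated by
$$q_k=(\cos k\theta,\ \sin k\theta,\ 1;\ (-1)^k).$$
A nonnegative combination of the $q_k$ with $v=0$ gives equal total weight to even and odd indices. It can therefore be regrouped into sums $q_k+q_l$ with $k-l$ odd, using only the indices that occur in it.

The adjacent sums $p_k=q_k+q_{k+1}$ generate a cone $Q_0\subseteq E_3$ over a regular $2n$-gon of inradius $\cos^2(\theta/2)$. Every other sum of opposite parity, scaled to height one, has radius at most $\cos(3\theta/2)<\cos^2(\theta/2)$. Those sums are interior to $Q_0$, and $Q_0$ is the section of $Q$ by $v=0$.

Put $\delta_2=1$ and $\delta_k=0$ otherwise. In the space of points $(\xi;z)$, let $R$ be generated by the vectors $(p_k;\delta_k)$ and $(0,0,1;\pm M)$. It projects onto $Q_0$. Since $p_k$ spans an extreme ray, the only point of $R$ over $p_k$ is $(p_k;\delta_k)$. Choose $M$ so large that $(q_k+q_l;z)\in R$ for each of the finitely many interior sums and all $|z|\le2$.

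Next we turn these cones into epigraphs. There is a linear form $\tau(\xi;v)$ with
$$\tau(q_k)=\tfrac12(1+\cos\theta)-\tfrac12(-1)^k(1-\cos\theta)-\cos(k-1)\theta.$$
It vanishes at $q_0,q_1,q_2$ and is positive at the other generators. Choose linear forms $u,s$ in $\xi$ that take the values $(1,0)$ at $p_0$ and $(0,1)$ at $p_1$. Then $(u,v,s,\tau)$ is a coordinate system.

The slices $Q\cap\{\tau=1\}$ and $R\cap\{\tau(\xi;0)=1\}$ are nonempty polyhedra without lines. Both recede in the directions of increasing $u$ and $s$; for the second this uses $\delta_0=\delta_1=0$. Define $f$ and $F$ by taking these slices as $\operatorname{epi}\hat f$ and $\operatorname{epi}F$. The section of the first is the projection of the second, which is (a).

Consider the cyclic system
$$z_k+z_{k+1}=\delta_k.\tag{6}$$
Its alternating sum reads $0=1$, so it has no solution. If one unknown and its two equations are deleted, the remaining path has a solution with values in $\{0,\pm1\}$.

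Any $\nu$ points of $Q$ are generated by at most $4\nu<2n$ of the $q_k$. Delete an unused index, solve the path, and lift the points by the corresponding combinations of the $z_k$. All remaining sums $(q_k+q_l;z_k+z_l)$ of opposite parity lie in $R$. By regrouping, we have a lifting of any $\nu$ points of $\operatorname{epi}\hat f$, and Lemma 2a gives (b).

Finally, suppose that a completion $\mathcal G$ exists. Since $F$ has no nonzero receding direction, (R2) shows that $\mathcal G$ and its recession cone project onto $\operatorname{epi}\hat f$ and its recession cone. The closed cone generated by $\mathcal G\times\{\tau=1\}$ therefore projects onto $Q$. By (R1), its section by $v=0$ is $R$. Choose a preimage $(q_k;z_k)$ of each $q_k$. Then $(p_k;z_k+z_{k+1})\in R$, so the $z_k$ solve (6), which is impossible. q.e.d.

## 3. Saddle points

Throughout this section $m\ge1$. The ordinary and geometric Lagrangians of [1] are
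$$L_o=G(x,\kappa)+\sum_I\lambda_ig_i(x^i),\qquad L_g=\langle x,y\rangle-H(y,\lambda)-\sum_J\kappa_jh_j(y^j).$$
Each is considered only where all functions appearing in it are finite. Let $\varphi$ be finite. A vector $\lambda\ge0$ is a *Kuhn-Tucker vector* if $L_o$ has infimum $\varphi$ over $x\in X$, $\kappa\ge0$. A vector $(y,\lambda)$ is a *P vector* if $L_g$ has that infimum.

Theorem 6 of [1] shows that P vectors exist only when $\varphi+\psi=0$, and that they are then the optimal solutions of B. Theorem 4 of [1] shows that the saddle points of $L_g$ are the pairs consisting of an optimal solution of A and a P vector.

### 3.1. Values and multipliers

For an admissible problem with profiles $F$ and $f$, put
$$V=\{(u,s)\mid F(u,z)\le s\text{ for some }z\},\qquad W=\{(\lambda,r)\mid f(\lambda,y)\le r\text{ for some }y\},$$
$$V^\sharp=\{(\lambda,r)\mid r+s+\langle\lambda,u\rangle\ge0\text{ for all }(u,s)\in V\}.$$
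The sets $V$ and $W$ determine both optimal values for every $\mu$, and whether they are attained. Weak duality says that $W\subseteq V^\sharp$, and no further relation holds in general.

**Theorem 4.** *Sets $V,W\subseteq E_{m+1}$ arise from an admissible problem if and only if both are nonempty convex $F_\sigma$ sets, $V$ is closed under increases of every coordinate, $W$ is closed under increases of $r$, and $W\subseteq V^\sharp$. The problem can always be taken in the form (3) with $p=q=1$.*

**Proof.** Projections of closed convex sets are convex $F_\sigma$ sets, so necessity follows from Theorem 1. For sufficiency we need a monotone version of a representation that, to our knowledge, goes back to Klee [10].

**Lemma 4a.** *Let $U$ be a nonempty convex $F_\sigma$ set and $R$ a closed convex cone with $U+R\subseteq U$. Then $U$ is the projection of a closed convex set $\tilde U$ of points $(w,t)$ with $t\ge0$, which recedes in all directions of $R\times[0,\infty)$. Each nonempty slice $t=\text{constant}$ is a compact set plus $R$.*

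*Proof.* Write $U=\bigcup_kU_k$ with $U_k$ compact and nonempty, and put $t_k=k+\max_{U_k}|w|^2$. The set $\Sigma=\bigcup_kU_k\times[t_k,\infty)$ is closed. Its convex hull $Q$ projects onto $U$ and lies in $\{t\ge|w|^2\}$.

To see that $Q$ is closed, take a convergent sequence of convex combinations $\sum_l\alpha_l^n(w_l^n,t_l^n)$ of a fixed number of points of $\Sigma$. Along a subsequence the weights converge, and each point either converges in $\Sigma$ or has $t_l^n\to\infty$. In the second case $\alpha_l^nt_l^n$ is bounded, so $\alpha_l^n\to0$ and $\alpha_l^nw_l^n\to0$. The limit is thus a point of $Q$ moved in the direction of increasing $t$, and it belongs to $Q$.

Since $Q\cap\{t\le\text{constant}\}$ is compact, $\tilde U=Q+(R\times\{0\})$ is closed and has the stated properties.

Apply the lemma to $V$ with the nonnegative orthant, and to $W$ with the nonnegative $r$-axis. The resulting sets are the epigraphs of closed proper convex functions $F(u,t)$ and $f(\lambda,t)$. For both, increasing $t$ is a one-way direction. The inclusion $W\subseteq V^\sharp$ is (2). Theorems 2 and 1 now supply the problem. q.e.d.

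Without one-way directions the sets are tied together, as is classical.

**Corollary 4A.** *For an admissible problem, $\operatorname{cl}W=V^\sharp$ if $F$ has no one-way direction, and $W=V^\sharp$ if $f$ has none.*

**Proof.** In the first case (5) shows that $V$ is the epigraph of $\hat f(u,0)=\sup_W[-\langle\lambda,u\rangle-r]$. Conjugation gives $V^\sharp=\operatorname{cl}W$. In the second case the symmetric form of (5) shows that $W$ is the epigraph of $\hat F(\lambda,0)$, which is $V^\sharp$. q.e.d.

### 3.2. Kuhn-Tucker vectors

DEFINITION. Let A be admissible and consistent, with $\varphi+\psi=0$. Its *multiplier triple* consists of

- the set $\mathcal P$ of multiplier parts $\lambda$ of P vectors,
- the set $\mathcal L$ of limits of $\lambda^n$ along minimizing sequences $(y^n,\lambda^n)$ for B,
- the set $\mathcal K$ of Kuhn-Tucker vectors.

Directly from the definitions,
$$\mathcal P,\ \mathcal L,\ \mathcal K\ \text{ are the sections of }\ W,\ \operatorname{cl}W,\ V^\sharp\ \text{ at }r=\psi,\tag{7}$$
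and $\mathcal K=-\partial\varphi(0)$. Theorem 7 of [1] gives $\mathcal P\subseteq\mathcal L\subseteq\mathcal K$. The next theorem states all that can be added.

**Theorem 5.** *Possibly empty sets $\mathcal P\subseteq\mathcal L\subseteq\mathcal K$ of nonnegative vectors in $E_m$ form a multiplier triple if and only if*

(a) *$\mathcal P$ is a convex $F_\sigma$ set, and $\mathcal L$ and $\mathcal K$ are closed and convex;*

(b) *$\mathcal L$ is nonempty whenever $\mathcal K$ is nonempty and bounded.*

*Every such triple occurs for a problem (3) with $p=q=1$ that has an optimal solution.*

**Proof.** Condition (a) follows from (7). If $\mathcal K$ is nonempty and bounded, (R6) gives a point $(u,s)\in V$ with all $u_i<0$. Along a minimizing sequence, weak duality gives $\langle\lambda^n,-u\rangle\le s+H(y^n,\lambda^n)$. So $\lambda^n$ is bounded, and (b) follows.

For the converse we give sets to which Theorem 4 applies. If $\mathcal K\ne\emptyset$, let
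$$V=\Big\{(u,s)\ \Big|\ s\ge\sup_{\lambda\in\mathcal K}\langle\lambda,-u\rangle\Big\},\qquad\text{so that }V^\sharp=\mathcal K\times[0,\infty).$$
If also $\mathcal L\ne\emptyset$, let
$$W=\big(\mathcal L\times(0,\infty)\big)\cup\big(\mathcal P\times\{0\}\big).$$
If instead $\mathcal L=\emptyset$, then by (b) the set $\mathcal K$ contains a half-line $\{\lambda^\circ+tc\mid t\ge0\}$ with $c\ne0$. Let
$$W=\{(\lambda^\circ+tc,r)\mid t>0,\ r\ge1/t\}.$$

If $\mathcal K=\emptyset$, use the last $W$ with $\lambda^\circ=0$ and $c=(1,0,\dots,0)$, and let $V=\{u_1\ge0,\ s\ge-2\sqrt{u_1}\}$. Then $W\subseteq V^\sharp$ because $tu_1+1/t\ge2\sqrt{u_1}$, and $V^\sharp$ has no point with $r=0$.

In every case $\varphi=\psi=0$, the value $\varphi$ is attained, and (7) gives the required triple. q.e.d.

For example, one linear constraint can have $\mathcal K=[1,2]$ and $\mathcal P=\mathcal L=\{1\}$. That problem is strictly feasible and both of its Lagrangians have saddle points. Yet all but one of its Kuhn-Tucker vectors are out of reach of dual minimizing sequences.

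Define the *number of variables* of A to be $d=\dim\operatorname{span}X+o(J)$. Our construction has $d=m+1$. This cannot be lowered in general, even by using nonlinear constraints, other cones, or a nonempty $J$.

**Theorem 6.** *Consider a multiplier triple in which $\mathcal K$ is nonempty and compact, and all components of all its members are positive. The least number of variables of an admissible problem with that triple is $m$ if $\mathcal L=\mathcal K$, and $m+1$ if $\mathcal L\ne\mathcal K$.*

**Proof.** Theorem 5 gives the upper bound $m+1$. If $\mathcal L=\mathcal K$, keep the function $f$ used there and take $g=\hat f$ with $p=0$. Then $g(u,0)=\sup_{\mathcal K}\langle\lambda,-u\rangle$, so $V$ and $W$ are unchanged and $d=m$.

For the lower bounds we adapt the classical use of Helly's theorem to discard constraints [11]. Let $\Omega$ consist of the $z=(x,\kappa)$ with $x\in X$ at which $G$ and all $g_i$ are finite. The convex sets
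$$\Omega_0=\{z\in\Omega\mid G(z)<\varphi\},\qquad\Omega_i=\{z\in\Omega\mid g_i(x^i)\le0\},\quad i\in I,$$
have empty intersection. So do at most $d+1$ of them.

If $\mathcal L\ne\mathcal K$, then (7) and Corollary 4A give a one-way direction $e$ of $F$. Taking $u_i=g_i(x^i)$ in the definition of a receding direction shows that all these sets are carried into themselves by positive multiples of $e$. Hence a subfamily has a common point whenever its images modulo the line through $e$ do: among preimages of a common image, take the one farthest along $e$. Helly's theorem in dimension $d-1$ now gives a subfamily of at most $d$ sets with empty intersection.

In either case the subfamily includes $\Omega_0$, because A is consistent. So the infimum of $G$ over $\Omega$ is still $\varphi$ when at most $d$ constraints are retained, or at most $d-1$ if $\mathcal L\ne\mathcal K$.

By (R6), A is strictly feasible. The convex optimal value function of the reduced problem is therefore finite at $0$, which is interior to its domain, and it has a subgradient there. Negating the subgradient and filling in zeros gives a member of $\mathcal K$. Since no member has a zero component, all $m$ constraints were retained. Thus $m\le d$, and $m\le d-1$ if $\mathcal L\ne\mathcal K$. q.e.d.

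The objective functions constructed so far take infinite values. For $J=\emptyset$, some function must do so if $\mathcal P\ne\mathcal K$. Indeed, if all $g_k$ are finite, the function $g$ in the first part of Theorem 1 satisfies $\hat f(u,v)\le g(u,0,v)<\infty$ for each $v$ and large $u$. By (R4), $f$ has no nonzero receding direction, so $\mathcal P=\mathcal K$ by Corollary 4A. One index in $J$ removes this restriction entirely.

**Theorem 7.** *Every multiplier triple occurs with $g_0(\sigma)=\sigma^2/2$ on $E_1$, linear $g_i$ for $i\in I$, a subspace $X$, and $J=\{j\}$, where $h_j$ is finite, convex and infinitely differentiable.*

**Proof.** Take $V$ and $W$ from the proof of Theorem 5, and $\tilde W$ from Lemma 4a. Write $w=(\lambda,r)$. There are countably many affine functions $\ell_k,\ell_k'$ and numbers $\beta_k\ge0$ such that
$$\tilde W=\{(w,t)\mid\ell_k(w)\le\beta_kt\text{ for all }k\},\qquad V^\sharp=\{w\mid\ell_k'(w)\le0\text{ for all }k\}.$$
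We may assume that $\beta_k>0$. Since $t\ge0$ on $\tilde W$, an inequality $\ell(w)\le0$ can be replaced by the inequalities $\ell(w)\le t/n$, $n=1,2,\dots$. Scale each inequality so that its coefficients, including the constant term, have absolute value at most one.

Let $\chi(a)=\int_0^ae^{-1/b}\,db$ for $a>0$, and $\chi(a)=0$ otherwise. This function is smooth and convex, and each of its derivatives of positive order is bounded. Following the method of Azagra and Ferrera [12], put
$$\bar h(w)=\sum_k2^{-k}\chi(\ell_k'(w)),\qquad h_j(w,t)=\bar h(w)+\sum_k2^{-k}\chi(\ell_k(w)-\beta_kt).$$
Both functions are nonnegative, smooth and convex. Their zero sets are $V^\sharp$ and $\tilde W$. By dominated convergence, $\inf_th_j(w,t)=\bar h(w)$.

Let $g_j=h_j^*$ and $g_i(x^i)=x^i$. Let $X$ consist of the vectors with
$$x^0=\sigma,\qquad x^i=u_i,\qquad x^j=(-u,-\sigma,0).$$
Dual feasibility means that $y^i=\lambda_i$, $y^0=r$ and $y^j=(\lambda,r,t)\in\tilde W$. So B minimizes $r^2/2$ over $W$, and $\psi=0$. The point $(x,\kappa)=0$ is feasible for A with value zero, so $\varphi=0$. The sets $\mathcal P$ and $\mathcal L$ are therefore the prescribed ones.

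The ordinary Lagrangian is
$$L_o=\tfrac12\sigma^2+\langle\lambda,u\rangle+\sup_w\big[-\langle(u,\sigma),w\rangle-\kappa\bar h(w)\big].$$
Put $w^*=(\lambda,0)$. If $\lambda$ lies in the prescribed $\mathcal K$, then $\bar h(w^*)=0$, and the choice $w=w^*$ gives $L_o\ge0$. So $\lambda$ is a Kuhn-Tucker vector.

Otherwise $\bar h(w^*)>0$. For $(u,\sigma)=-\kappa\nabla\bar h(w^*)$ the supremum is attained at $w^*$. Then $L_o=O(\kappa^2)-\kappa\bar h(w^*)$, which is negative for small $\kappa>0$. So $\lambda$ is not a Kuhn-Tucker vector. q.e.d.

### 3.3. Existence of saddle points

Let $Z_0$ be the set of $\mu$ for which A($\mu$) and B($\mu$) have no duality gap. Let $Z_1$ be the set of $\mu$ for which the geometric Lagrangian of A($\mu$) has a saddle point. Good behavior of the ordinary Lagrangian places no additional restriction on these sets.

**Theorem 8.** *Sets $Z_1\subseteq Z_0\subseteq E_m$ arise from an admissible problem that is consistent for every $\mu$ if and only if $Z_0$ is closed and $Z_1$ is an $F_\sigma$ set. The problem can be chosen in the form (3), with $p=q=1$, so that every A($\mu$) is strictly feasible and has an optimal solution and a unique Kuhn-Tucker vector.*

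**Proof.** For such a problem, $\varphi$ and $-\psi$ are finite convex functions on $E_m$. They are continuous, so $Z_0$ is closed. Also, $\mu\in Z_1$ exactly when $r+s+\langle\lambda,\mu\rangle=0$ for some $(\mu,s)\in V$ and $(\lambda,r)\in W$. So $Z_1$ is a projection of an $F_\sigma$ set, and is $F_\sigma$.

Conversely, let $V$ be the epigraph of $\varphi(\mu)=\sum_ie^{-\mu_i}$. Put $\ell(\mu)=(e^{-\mu_i})_{i\in I}$ and $\eta(\lambda)=\sum_i(\lambda_i\log\lambda_i-\lambda_i)$. For positive $\lambda$,
$$\rho(\lambda,\mu)=\eta(\lambda)+\langle\lambda,\mu\rangle+\varphi(\mu)=\sum_i\Big[\lambda_i\log\frac{\lambda_i}{\ell_i(\mu)}-\lambda_i+\ell_i(\mu)\Big]\ge0.$$
For fixed $\mu$, this quantity vanishes only at $\lambda=\ell(\mu)$, and it tends to zero only if $\lambda\to\ell(\mu)$.

Let $W$ be the convex hull of the points $(\ell(\mu'),\ \eta(\ell(\mu'))+t)$ for which
$$\mu'\in Z_1,\ t\ge0,\qquad\text{or}\qquad\mu'\in Z_0,\ t>0,\qquad\text{or}\qquad\mu'=0,\ t\ge1.$$
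These generators form a nonempty countable union of compact sets, and hence so does $W$. At a generator, the affine function $r+\langle\lambda,\mu\rangle+\varphi(\mu)$ has the value $\rho(\ell(\mu'),\mu)+t\ge0$. Thus $W\subseteq V^\sharp$, and Theorem 4 applies.

The duality gap at $\mu$ is the infimum of this affine function over $W$, which equals its infimum over the generators. Since $Z_0$ is closed, that infimum is zero exactly when $\mu\in Z_0$. The value zero is attained on $W$ exactly when it is attained at a generator, that is, when $\mu\in Z_1$.

Finally, $V$ is the epigraph of a finite differentiable function. So each A($\mu$) is strictly feasible, attains its infimum, and has the unique Kuhn-Tucker vector $\ell(\mu)$. q.e.d.

For instance, take $m=1$, $Z_0=E_1$, and $Z_1$ the rational numbers. We obtain a convex problem in two variables with one linear constraint. For every right-hand side it has no duality gap and its ordinary Lagrangian has a saddle point. Its geometric Lagrangian has a saddle point exactly when the right-hand side is rational.
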